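# How Much Can Private Density Estimation Help Synthetic Data? Sharp Bounds for Lipschitz Densities in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private synthetic data can be generated by sampling a reduced space from a reference measure and reweighting it. The cost is governed by the Rényi condition number of the population relative to the reference. Bojkovic and Loh proposed to lower this number by private density estimation. We determine how far the idea can go for $L$-Lipschitz densities on $[0,1]^p$ under $\epsilon$-differential privacy, $\epsilon\le1$. Fix $L$ and an integer $d\ge1$, and let $p\to\infty$ with $p^d\ll n\epsilon\ll p^{d+1}$. If $s=L/(\pi\sqrt{d+1})$ is at least a constant $s_0\approx1.51$, the minimax condition number converges to an explicit value $\Psi(s)$, which grows like $s\sqrt{2/\log s}$. In the same asymptotic regime, for small error and sufficiently many test functions, we find up to absolute constants the smallest private reduced space that can be chosen without knowing the test functions. It saves at most a factor $O(\sqrt d)$ over uniform sampling. We also give non-asymptotic lower bounds and a polynomial-time estimator.

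## I. Introduction

Synthetic data allow analysts to study sensitive records with ordinary statistical tools, and differential privacy [1] limits what such a release reveals about any one person. A basic difficulty is that the data domain is usually far too large to optimize over. One remedy is to select a small set of candidate records and fit weights on that set alone. Its success depends on how well the candidates cover the population.

Boedihardjo, Strohmer and Vershynin [2] analyzed this remedy when the candidates are drawn from a reference measure $\mu$. Their bound on the number of candidates is proportional to the Rényi condition number $\kappa(\nu\|\mu)$, where $\nu$ is the population. Bojkovic and Loh [3] took $\mu$ to be a private estimate of $\nu$. For Lipschitz densities on $[0,1]^p$ that are bounded away from zero, their Theorem IV.1 gives $\kappa=O(1)$ from a sample whose size is exponential in $p$. We ask what the best private reference achieves with a given sample size.

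In Section III, we find the exact limit of the minimax condition number when $p^d\ll n\epsilon\ll p^{d+1}$, for fixed $d$ and $L$ with $L/\sqrt{d+1}$ above a constant. The limit does not move as $n\epsilon$ ranges between two consecutive powers of $p$. In Section IV, we prove a non-asymptotic lower bound for the reduced space itself, which covers every private way of choosing it without knowledge of the test functions. We also give an efficient estimator. Section V draws the consequences for synthetic data. For example, when $L$ lies between a large constant and $\sqrt p$, a bounded condition number costs $n\epsilon=\exp(\Theta(L^2\log(ep/L^2)))$.

Reweighting a fixed support also underlies the methods of Liu et al. [4] and Fuentes et al. [5], and the guarantee in [5] is again proportional to $\kappa$. Known minimax rates for private density estimation [6], [7], [8] concern losses such as $L^2$ in fixed dimension. The closest work in high dimension is by Bizeul and Klartag [9]. They showed that Lipschitz regression under Gaussian or uniform design has squared $L^2$ risk of order $\log p/\log n$, over a range of subexponential $n$. Low-degree projections as estimators and random polynomials as hard instances are ideas we share with their work. However, $L^2$ bounds lead only to $\kappa\lesssim1+L^2/d$, whereas the truth is slightly sublinear in $L/\sqrt d$. Our exact constant uses a decomposition of polynomials into asymptotically Gaussian pieces. Such decompositions are due to Kane [10], De and Servedio [11], Herry, Malicet and Poly [12], and Jones [13], and are tied to the fourth moment theorem [14]. We prove a version on the cube that retains the Lipschitz constraint.

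**Notation:** We write $\Omega=[0,1]^p$, and $|\cdot|$ for the Euclidean norm. Integrals and norms of functions on $\Omega$ refer to Lebesgue measure. The set of $L$-Lipschitz probability densities on $\Omega$ is $\mathcal P_L$. The letter $Z$ denotes a standard Gaussian variable or vector, and $a\ll b$ means $a/b\to0$. Constants $c,C>0$ are absolute unless stated otherwise. Throughout, $0<\epsilon\le1$.

## II. Background

**Definition II.1 (Privacy).** A randomized map $\mathcal M$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\mathbb P(\mathcal M(X)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(X')\in S)$ whenever $S$ is measurable and $X,X'\in\Omega^n$ differ in one entry.

**Definition II.2 (Accuracy).** Let $\mathcal F$ be a finite family of functions $\Omega\to[-1,1]$. A dataset $Y$ is $\delta$-accurate for $X$ if the averages of each $f\in\mathcal F$ over $X$ and over $Y$ differ by at most $\delta$.

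The data $X=(x_1,\dots,x_n)$ are always i.i.d. from $\nu$. We write $\kappa(\nu\|\mu)=\int(d\nu/d\mu)^2\,d\mu$, with value $\infty$ if the derivative does not exist.

> **Algorithm 1: Reweighting a reduced space [2]**
>
> 1. Draw $\Omega^*=(z_1,\dots,z_m)$ i.i.d. from $\mu$.
> 2. Add independent $\mathrm{Lap}(\sigma)$ noise to the average of each $f\in\mathcal F$ over $X$.
> 3. Find the distribution on $\Omega^*$ that minimizes the largest deviation from these noisy averages.
> 4. Output $k$ independent draws from it.

The guarantees in [2], [3] ask for $m\gtrsim\kappa|\mathcal F|/(\delta^2\gamma)$, where $\gamma$ is a failure probability. The standard device of truncating importance weights [15] makes the dependence on $|\mathcal F|$ logarithmic; see Appendix A.

**Proposition II.1.** Let $\delta,\gamma\in(0,1/4)$ and $\sigma=\delta/\log(|\mathcal F|/\gamma)$. Suppose $\mu$ is $\epsilon$-DP and $\kappa(\nu\|\mu)\le K$ with probability at least $1-\gamma$. Suppose
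$$n\ge\frac{2|\mathcal F|}{\epsilon\delta}\log\frac{|\mathcal F|}\gamma,\qquad \min\Big\{n,\,k,\,\frac mK\Big\}\ge\frac C{\delta^2}\log\frac{|\mathcal F|}\gamma .$$
Then Algorithm 1 is $2\epsilon$-DP, and its output is $5\delta$-accurate with probability at least $1-5\gamma$.

The quantity to understand is therefore
$$K^*=K^*(n,\epsilon,p,L)=\inf_{\mu\ \epsilon\text{-DP}}\ \sup_{\nu\in\mathcal P_L}\mathbb E\,\kappa(\nu\|\mu).$$

To state the answer, let $q_i(t)=\mathbb E[(Z-t)^i1\{Z>t\}]$ for $i=0,1,2$. For $s>0$, define $t(s)$ and $\Psi(s)$ by
$$s\,q_1(t(s))=1,\qquad \Psi(s)=s^2q_2(t(s)).$$
Thus $\Psi(s)$ is the second moment of the ramp $s(Z-t)_+$ whose mean is one. For instance, $\Psi(\sqrt{2\pi})=\pi$. Gaussian tail asymptotics give $\Psi(s)\sim s\sqrt{2/\log s}$ as $s\to\infty$, and
$$\Psi(s)\asymp1+\frac{s}{\sqrt{\log(e+s)}}\qquad\text{for all }s>0.\tag{1}$$

Finally, put $S=q_1/(q_0\sqrt{q_2})$. Lemma A.1 shows that $\{S\ge1\}$ is a half-line $[t_0,\infty)$ with $t_0<0$. We set $s_0=1/q_1(t_0)<\sqrt{2\pi}$. Numerically, $s_0\approx1.51$ and $\Psi(s_0)\approx2.2$.

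| Reference measure | Sample size | Worst-case $\mathbb E\kappa$ |
|---|---|---|
| Uniform, $p\to\infty$ (Remark 1) | none | $\Theta(\Psi(L))$ |
| Optimal, $p\to\infty$ (Theorem III.1) | $p^d\ll n\epsilon\ll p^{d+1}$ | $\Psi(s)+o(1)$ if $s=\frac{L}{\pi\sqrt{d+1}}\ge s_0$ |
| Any private one, $L\ge1$ (Theorem IV.1) | $(1+n\epsilon)L^2\le c\,2^{j/2}\binom pj^{1/2}$ | at least $c\,\Psi(L/\sqrt j)$ |
| Algorithm 2 (Theorem IV.2) | $n\epsilon\ge2^d\binom{p+d}d^{3/2}$ | at most $C(1+L/\sqrt d)$ |

*Table I: Bounds on the condition number.*

## III. The optimal reference measure

**Theorem III.1.** Fix $L>0$ and an integer $d\ge1$, and let $s=L/(\pi\sqrt{d+1})$. Let $p\to\infty$ with $p^d\ll n\epsilon\ll p^{d+1}$. Then
$$\Psi(s)\le\liminf K^*\le\limsup K^*\le\Psi(\max\{s,s_0\}).$$
In particular, $K^*\to\Psi(s)$ if $s\ge s_0$. The same conclusions hold without the privacy constraint when $p^d\ll n\ll p^{d+1}$.

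Appendix B contains the proof. The idea is that a Lipschitz density is close to a function of boundedly many coordinates and boundedly many trigonometric polynomials that behave like independent Gaussians. The coordinates and the polynomials of level at most $d$ can be learned. In the remaining Gaussians, the density is $s$-Lipschitz, and Gaussian isoperimetry shows that a ramp is the worst case. The matching example is a ramp applied to a random polynomial of degree $d+1$.

**Remark 1.** For uniform $\mu$, the worst-case condition number lies between $\Psi(L/\pi)-o(1)$ and $\Psi(L/\sqrt{2\pi})$. The lower bound is the construction of Appendix B.4 with $j=1$. The upper bound holds for every $p$, by Lemma A.1(a), because the Gaussian distribution function is $(2\pi)^{-1/2}$-Lipschitz and maps Gaussian measure to uniform measure.

**Remark 2.** For $s\ge s_0$, the asymptotically optimal reference is proportional to $\alpha+\beta\hat g$. Here $\hat g$ is a private least squares estimate of $\nu$, $\beta=S(t(s))$, and $\alpha=\sqrt{\Psi(s)}-\beta$. It thus mixes the uniform reference of [2] with a density estimate, as in [3], in explicit proportions.

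## IV. Reduced spaces in finite dimension

A large condition number does not by itself show that Algorithm 1 fails. The next theorem gives a direct obstruction. It allows the candidates to be chosen in any private way, and it uses densities bounded away from zero, as assumed in [3].

**Theorem IV.1.** Let $L\ge1$, let $1\le j\le p$ be an integer, and put $D=2^j\binom pj$. Suppose $(1+n\epsilon)L^2\le c\sqrt D$.

1. For every $\epsilon$-DP probability measure $\mu$ on $\Omega$, there are $\nu\in\mathcal P_L$ with $\nu\ge1/3$ and a set $A$ with $\nu(A)\ge1/3$ such that, with probability at least $0.9$,
$$\mu(A)\le C/\Psi(L/\sqrt j).$$
Hence $K^*\ge c\,\Psi(L/\sqrt j)$.

2. Suppose also that $\delta\le c$, $N\ge\delta^{-8}$ and $n\ge C\delta^{-2}\log N$. Consider any $\epsilon$-DP map $X\mapsto\Omega^*\in\Omega^m$ with
$$m\le c\,\Psi(L/\sqrt j)\,\delta^{-2}\log N.$$
There are $\nu\in\mathcal P_L$ with $\nu\ge1/3$ and a family with $|\mathcal F|\le N$ such that, with probability at least $3/4$, no dataset supported on $\Omega^*$ is $\delta$-accurate.

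The proof is in Appendix C. Privacy is essential in part 2, since $O(\delta^{-2}\log N)$ of the true records would form an adequate reduced space.

We next give an efficient reference measure. For $\omega\in\mathbb Z_{\ge0}^p$, let
$$\phi_\omega(x)=\prod_{i:\,\omega_i>0}\sqrt2\cos(\pi\omega_ix_i).$$
These functions form an orthonormal basis of $L^2(\Omega)$. Let $\mathrm{fold}:\mathbb R^p\to\Omega$ replace each coordinate by its distance to $2\mathbb Z$.

> **Algorithm 2: Smoothed low-degree reference**
>
> Set $B=\binom{p+d}d$ and $\eta=\log(e+L/\sqrt d)/(\pi^2d)$.
>
> 1. For $1\le|\omega|^2\le d$, let $b_\omega$ be the average of $\phi_\omega$ over $X$ plus independent $\mathrm{Lap}(2^{1+d/2}B/(n\epsilon))$ noise.
> 2. Put $\hat a=1+\sum_\omega e^{-\pi^2\eta|\omega|^2}b_\omega\phi_\omega$ and $\rho=1+\hat a_+$.
> 3. Output the law $\mu$ of $\mathrm{fold}(x+\sqrt{2\eta}Z)$, where $x$ has density proportional to $\rho$.

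**Theorem IV.2.** Let $p,d\ge1$ be integers and $L>0$. Algorithm 2 is $\epsilon$-DP. If $n\epsilon\ge2^dB^{3/2}$, then $\mathbb E\,\kappa(\nu\|\mu)\le C(1+L/\sqrt d)$ for every $\nu\in\mathcal P_L$.

**Corollary IV.2.1.** Suppose $p\ge2$, $p^C\le n\epsilon\le e^{cp}$ and $1\le L\le n\epsilon$. Put
$$d_*=\frac{\log(n\epsilon)}{\log\big(ep/\log(n\epsilon)\big)}.$$
Then $c\,\Psi(L/\sqrt{d_*})\le K^*\le C(1+L/\sqrt{d_*})$.

Both statements are proved in Appendix D. By (1), the two sides differ by a factor $O\big(\sqrt{\log(e+L/\sqrt{d_*})}\big)$.

## V. Applications

### A. Consequences for synthetic data

**The smallest reduced space.** Fix $d\ge1$, $L\ge1$, $\delta\le c$ and $N\ge\delta^{-8}$, and let $p^d\ll n\epsilon\ll p^{d+1}$. Consider $\epsilon$-DP reduced spaces chosen without knowledge of $\mathcal F$. Let $m^*$ be the least size at which such a space supports a $\delta$-accurate dataset with probability at least $1/2$, for every $\nu\in\mathcal P_L$ and every $|\mathcal F|\le N$. For all large $p$,
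$$m^*\asymp\Psi(L/\sqrt d)\,\frac{\log N}{\delta^2},$$
with absolute constants. The lower bound is Theorem IV.1 with $j=2d+3$. The upper bound follows from Theorem III.1, Markov's inequality and Proposition II.1, so Algorithm 1 attains it.

**The gain over uniform sampling.** By Remark 1 and Proposition II.1, uniform sampling succeeds with $O(\Psi(L)\delta^{-2}\log N)$ points. Since $\Psi(L)\le C\sqrt d\,\Psi(L/\sqrt d)$, private density estimation saves at most a factor $O(\sqrt d)$ in the worst case in the regime above. This factor is $O(\sqrt{\log(n\epsilon)/\log p})$.

**The cost of a bounded condition number.** Fix a sufficiently large constant $K_0$, and suppose $C(K_0)\le L\le\sqrt p$. The least sample size with $K^*\le K_0$ satisfies
$$\log(n\epsilon)\asymp L^2\log(ep/L^2),$$
with constants depending only on $K_0$. For sufficiency, take $d=\lceil L^2\rceil$ in Theorem IV.2. For necessity, take $j=\lfloor c(K_0)L^2\rfloor$ in Theorem IV.1, which forces $(1+n\epsilon)L^2>c(2p/j)^{j/2}$. So the exponential requirement in [3] can be made polynomial for fixed $L$, while exponentially many samples are necessary when $L\asymp\sqrt p$.

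### B. Computational considerations

Under the hypothesis of Theorem IV.2, Algorithm 2 computes at most $B\le n$ coefficients. Since $1\le\rho\le2+2^{d/2}\sum_\omega|b_\omega|$, rejection sampling draws from $\mu$ in expected time polynomial in $n$ and $p$. The estimator that attains the constant in Theorem III.1 is not efficient. Its analysis uses compactness and gives no rate of convergence.

## VI. Conclusion

For Lipschitz populations in high dimension, a polynomial sample reduces the effective Lipschitz constant by the square root of its exponent, and no private estimator does better in the worst case.

Several questions remain. We have not found the limit of $K^*$ when $s<s_0$ or when $n\epsilon\asymp p^d$. We do not know whether an efficient estimator can remove the square root of a logarithm in Corollary IV.2.1. Finally, our lower bound on $m$ concerns pure differential privacy and reduced spaces chosen without reference to $\mathcal F$, as in [2], [3]. A space adapted to a particular family may be smaller.

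## Appendix A. Auxiliary results

We use the inequalities of Hoeffding, Bernstein and Sudakov–Fernique, and Gaussian concentration, in their standard forms [16]. We use Gaussian isoperimetry in the following form: an $s$-Lipschitz function of a standard Gaussian vector has the law of $g(Z)$ for some nondecreasing $s$-Lipschitz $g:\mathbb R\to\mathbb R$.

**Lemma A.1.** Let $f\ge0$ be an $s$-Lipschitz function of a standard Gaussian vector.

(a) If $\mathbb Ef=s\,q_1(u)$, then $\mathbb Ef^2\le s^2q_2(u)$.

(b) The set $\{S\ge1\}$ is a half-line $[t_0,\infty)$ with $t_0<0$, and $S$ is nondecreasing on it.

(c) If $s\ge s_0$, then $\beta=S(t(s))$ and $\alpha=\sqrt{\Psi(s)}-\beta$ are positive, and $(\mathbb Ef^2)^{1/2}\le\alpha+\beta\,\mathbb Ef$.

*Proof.* (a) Replace $f$ by $g(Z)$ as above, and let $g_u(z)=s(z-u)_+$. The difference $g-g_u$ has mean zero, is nonnegative up to $u$, and is nonincreasing afterwards. It is therefore nonnegative to the left of some $z_0$ and nonpositive to the right. Since $g+g_u$ is nondecreasing,
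$$\mathbb E[g^2-g_u^2]=\mathbb E\big[(g-g_u)\big(g+g_u-(g+g_u)(z_0)\big)\big]\le0.$$

(b) Let $\varphi$ be the Gaussian density. At a point $u$, we have
$$q_0'=-\varphi,\quad q_1'=-q_0,\quad q_2'=-2q_1,\quad q_1=\varphi-uq_0,\quad q_2=q_0-uq_1.$$
Put $r=q_1^2/(q_0q_2)=q_0S^2$ and $w=\varphi q_1/q_0^2$. Then $r<1$ by Cauchy–Schwarz, and
$$(q_1/q_0)(\log S)'=w+r-1.$$

For $u\ge0$, the identities give $1-w=(q_2/q_0)(1-r)\le1-r$. The function $q_2$ is a convolution of log-concave functions, hence log-concave, which says that $r\ge1/2$. Thus $S'\ge0$ on $[0,\infty)$.

For $u\le0$, use $q_1=\int_u^\infty q_0$ and $|q_0'|\le(2\pi)^{-1/2}$ to get $q_1>\sqrt{\pi/2}\,q_0^2$. Therefore $w>\frac12e^{-u^2/2}\ge1-q_0$. Where $S\ge1$ we have $r\ge q_0$, so $S'>0$ there.

Finally, $S(0)=2/\sqrt\pi>1$, and $S(u)^2=1-(1+o(1))u^{-2}$ as $u\to-\infty$. This proves (b).

(c) Positivity of $\alpha$ is the inequality $r<1$. The function $\sqrt{q_2}-\beta q_1$ has derivative $q_0(\beta-S)$. By (b), it is maximal at $t(s)$, where it equals $\alpha/s$. Now apply (a); the case $\mathbb Ef=0$ is trivial. ∎

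**Lemma A.2.** On a probability space, let $a,b\ge0$, $\int a=1$ and $\Delta=\|a-b\|_2$. For any $\alpha,\beta>0$,
$$\int(\alpha+\beta b)\cdot\int\frac{(\alpha+\beta a)^2}{\alpha+\beta b}\le\Big(\alpha+\beta+\beta\Delta+\frac{\beta^2\Delta^2}\alpha\Big)^2.$$

*Proof.* Use $|\int b-1|\le\Delta$ and the identity $A^2/B=2A-B+(A-B)^2/B$. ∎

**Lemma A.3.** Let $g:\Omega\to[0,T]$ be continuous, and put $H(x)=\min_{y\in\Omega}\{g(y)+\ell|x-y|\}$. Then $H$ is $\ell$-Lipschitz and $0\le H\le g$. Moreover, $H(x)=g(x)$ whenever $g$ is $\ell$-Lipschitz on $\{y\in\Omega:|y-x|\le T/\ell\}$.

*Proof.* The first two claims are immediate. For the last, points with $|y-x|>T/\ell$ contribute more than $T$ to the minimum, and the others contribute at least $g(x)$. ∎

The next lemma is a version of one in [17].

**Lemma A.4.** Let $P_\nu$ be the output law of an $\epsilon$-DP map on $n$ samples from $\nu$. Then $P_\nu\le e^{2n\epsilon\,TV(\nu,\nu')}P_{\nu'}$. In particular, $TV(P_\nu,P_{\nu'})\le2n\epsilon\,TV(\nu,\nu')$.

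*Proof.* Change the law of one record at a time. The probability $g(x)$ of an output event, given that this record equals $x$, satisfies $\sup g\le e^\epsilon\inf g$. Hence
$$\int g\,d\nu-\int g\,d\nu'\le TV(\nu,\nu')(e^\epsilon-1)\int g\,d\nu'.$$
It remains to use $e^\epsilon-1\le2\epsilon$. ∎

*Proof of Proposition II.1.* Privacy follows from the Laplace mechanism and composition. Condition on $X$ and on a reference $\mu$ with $\kappa\le K$. Let $w=\min\{d\nu/d\mu,\,4K/\delta\}$. Truncation removes mass at most $\delta/4$, and $\int w^2d\mu\le K$. By Bernstein's inequality, with probability at least $1-\gamma$,
$$\Big|\frac1m\sum_iw(z_i)f(z_i)-\int f\,d\nu\Big|\le\frac\delta2\qquad\text{for all }f\in\mathcal F\cup\{1\}.$$
After normalization, these weights match $\nu$ on $\mathcal F$ within $\delta$. The sampling error of $X$, the Laplace noise, and the sampling error in step 4 are each at most $\delta$ with probability at least $1-\gamma$. The optimum in step 3 is then at most $3\delta$, and the output is $5\delta$-accurate. ∎

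## Appendix B. Proof of Theorem III.1

Let $E_j=\mathrm{span}\{\phi_\omega:|\omega|^2=j\}$, with orthogonal projection $\Pi_j$. We call $j$ the *level*. Integration by parts and Bessel's inequality give, for Lipschitz $w$ and $F\in E_j$,
$$\int\nabla w\cdot\nabla F=\pi^2j\int wF,\qquad\sum_j\pi^2j\,\|\Pi_jw\|_2^2\le\int|\nabla w|^2.\tag{2}$$
Applying the second bound to $\nu$ and $\nu^2$ shows that $\|\nu\|_2^2\le1+L^2/\pi^2$ and $\|\nu\|_4\le C(1+L)$ for $\nu\in\mathcal P_L$.

Sections B.1–B.3 prove the upper bound. Since $\mathcal P_L$ increases with $L$, we assume there that $s\ge s_0$, and take $\alpha,\beta$ from Lemma A.1(c).

### B.1. Flat polynomials

For $j\ge1$, call a unit vector in $E_j$ *simple* if it has one of two forms:

- it depends on a single coordinate;
- it is a product $gh$, where $g\in E_i$ and $h\in E_{j-i}$, with $0<i<j$, are unit vectors depending on disjoint sets of coordinates.

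For $F\in E_j$, let $\mathrm{fl}(F)$ be the supremum of $|\langle F,g\rangle|$ over simple $g\in E_j$.

**Lemma B.1.** Let $F\in E_j$ and $F'\in E_{j'}$ have norms at most $2$, and suppose $\mathrm{fl}(F),\mathrm{fl}(F')\le\eta$. Then
$$\max_i\|\partial_iF\|_2\le C\eta,\qquad\big\|\nabla F\cdot\nabla F'-\pi^2j\langle F,F'\rangle\big\|_2\le C\eta,$$
where $C$ depends only on $j$ and $j'$.

*Proof.* Write $\hat F(\omega)=\langle F,\phi_\omega\rangle$. For each $l\ge1$, the part of $F$ with $\omega_i=l$ is a multiple of a simple function, so its norm is at most $\eta$. Hence
$$\sum_{\omega:\,\omega_i\ne0}\hat F(\omega)^2\le j\eta^2,\tag{3}$$
which gives the first claim.

The function $\nabla F\cdot\nabla F'=\frac12\big(\Delta+\pi^2(j+j')\big)(FF')$ has levels at most $2(j+j')$. Its component at level $l$ is $\frac{\pi^2}2(j+j'-l)\Pi_l(FF')$. It therefore suffices to show $|\int FF'Q|\le C\eta$ for unit vectors $Q\in E_l$, where $0<l\le2(j+j')$ and $l\ne j+j'$.

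A triple integral of basis functions vanishes unless its three indices can be written as
$$a+e+c_1,\qquad e+b+c_2,\qquad b+a+c_3.$$
Here $c_1,c_2,c_3$ have a common support, and this set and the supports of $a,b,e$ are pairwise disjoint. The representation is unique. Define the matrix $A_c$ by $A_c(a,e)=\hat F(a+e+c)$ if $a,e,c$ have disjoint supports, and $0$ otherwise. Define $A'_c$ and $A''_c$ likewise from $F'$ and $Q$. Then
$$\int FF'Q=\sum_{c_1,c_2,c_3}\mathrm{tr}(A_{c_1}A'_{c_2}A''_{c_3})\int\phi_{c_1}\phi_{c_2}\phi_{c_3},$$
where the sum runs over triples with a common support, and each integral on the right is bounded by $C$.

Consider first the terms with nonempty support. By (3), $\|A_{c_1}\|_{HS}\le C\eta$. Also $\sum_c\|A'_c\|_{HS}^2\le C$ and $\sum_c\|A''_c\|_{HS}^2\le C$, and each support admits at most $C$ triples. By Cauchy–Schwarz, these terms total at most $C\eta$.

In the remaining term, $c_1=c_2=c_3=0$, and the levels of $a,b,e$ are determined by $j,j',l$. We have $e\ne0$ since $l\ne j+j'$, and $(a,b)\ne(0,0)$ since $l\ne0$. By symmetry, assume $a\ne0$. It suffices to bound the operator norm of the corresponding block of $A_0$. Given unit vectors $(g_a)$ and $(h_e)$, and a uniformly random set $I\subseteq\{1,\dots,p\}$, put
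$$g_I=\sum_{\mathrm{supp}\,a\subseteq I}2^{|\mathrm{supp}\,a|}g_a\phi_a,\qquad h_I=\sum_{\mathrm{supp}\,e\subseteq I^c}2^{|\mathrm{supp}\,e|}h_e\phi_e.$$
Then $\sum g_aA_0(a,e)h_e=\mathbb E_I\langle F,g_Ih_I\rangle$. Each $g_Ih_I$ is a multiple of a simple function and has norm at most $2^j$. The block therefore has operator norm at most $2^j\eta$. ∎

### B.2. The Gaussian limit

Consider any sequence of dimensions $p_r$, and sequences of functions on the corresponding cubes. We suppress $r$ and take all limits along a fixed nonprincipal ultrafilter.

An $L^2$-bounded sequence $G\in E_j$ is *flat* if $\lim\mathrm{fl}(G)=0$. The flat sequences of a given level form a vector space. A *frame* $W$ is a finite list of distinct coordinates, whose indices may depend on $r$, together with flat sequences $G_a$ of levels $j_a$ such that $\lim\langle G_a,G_b\rangle=1\{a=b\}$. We write $W=(U,V)$, where $V$ collects the $G_a$ with $j_a>d$.

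**Lemma B.2.** A frame $W$ converges in law to a product measure $P$, under which the coordinates are uniform and the $G_a$ are standard Gaussian. For any sequence $\nu\in\mathcal P_L$, there is a density $f\in L^2(P)$ such that
$$\lim\int\nu\,\chi(W)=\int f\chi\,dP\tag{4}$$
for all bounded continuous $\chi$. For almost every $u$, the function $f(u,\cdot)$ has an $s$-Lipschitz version.

*Proof.* Put $\lambda_a=\pi^2j_a$, and let $g_a$ be the variable that corresponds to $G_a$. Let $v$ be smooth and compactly supported, and let $w\in\{1,\nu\}$. Apply (2) to $w\,v(W)$ and $G_a$. The chain rule and Lemma B.1 give
$$\int w\,\big(G_av(W)-(\partial_{g_a}v)(W)\big)=\lambda_a^{-1}\int v(W)\,\nabla w\cdot\nabla G_a+o(1).\tag{5}$$

The laws of $W$ are tight, so they have a limit $P$. For $w=1$, (5) says that $\partial_{g_a}P=-g_aP$ in distributions, for every $a$. Thus $e^{|g|^2/2}P$ is invariant under translations of $g$, which identifies $P$.

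Since $\nu$ is bounded in $L^2$, the laws of $W$ under $\nu$ are tight, and the left side of (4) is at most $\|\chi\|_{L^2(P)}\lim\|\nu\|_2$ in absolute value. This yields $f$.

Now take $w=\nu$ and sum (5) over the entries of $V$, with test functions $v_a$. Using $|\nabla\nu|\le L$ and Lemma B.1,
$$\int f\sum_a(g_av_a-\partial_{g_a}v_a)\,dP\le L\lim\int\Big|\sum_a\frac{v_a(W)}{\lambda_a}\nabla G_a\Big|=L\int\Big(\sum_a\frac{v_a^2}{\lambda_a}\Big)^{1/2}dP.$$
Since $\lambda_a\ge\pi^2(d+1)$, the right side is at most $s\int(\sum_av_a^2)^{1/2}dP$. Hence the distributional gradient of $f$ in the variables $V$ is bounded by $s$. ∎

Call a sequence $Y$ of functions *$j$-approximable* if, for every $\eta>0$, there are a frame $W$ with all levels at most $j$ and a continuous $h$ such that
$$\lim\int\min\{1,|Y-h(W)|\}\le\eta.$$

Finitely many frames can be merged into one. To do so, identify coordinates that agree along the ultrafilter and apply Gram–Schmidt within each level. Each old flat entry is then a fixed linear combination of new entries of the same level, up to $o(1)$ in $L^2$. Since frames are tight, it follows that a continuous function of finitely many $j$-approximable sequences is $j$-approximable. The property also passes to limits in the seminorm $\lim\|\cdot\|_2$.

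**Lemma B.3.** Every $L^2$-bounded sequence $F\in E_j$ is $j$-approximable.

*Proof.* We use induction on $j$, the case $j=0$ being trivial. Bounded sequences in $E_j$, modulo null sequences, form a Hilbert space under $\lim\langle\cdot,\cdot\rangle$, namely the ultraproduct. Write $F=F_1+F_2$, where $F_1$ lies in the closed span of the sequences of simple functions and $F_2$ is orthogonal to that span. Testing $F_2$ against simple functions that nearly attain $\mathrm{fl}(F_2)$ shows that $F_2$ is flat. Hence $F_2$ is $j$-approximable.

Along the ultrafilter, a sequence of simple functions is either a fixed cosine of one coordinate or a product of two bounded sequences of fixed lower levels. By induction, it is $j$-approximable in both cases. So is $F_1$, and therefore so is $F$. ∎

### B.3. Upper bound

For an integer $M\ge1$, let $\mathcal C_M$ consist of the functions $h(F_1,\dots,F_M)$, where $h:\mathbb R^M\to[0,M]$ is $M$-Lipschitz and each $F_i$ lies in the unit ball of $E_0\oplus\dots\oplus E_d$. These classes increase with $M$. For $g\in\mathcal C_M$, let $\mu_g$ have density proportional to $\alpha+\beta g$.

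**Lemma B.4.** There is $C_1=C_1(L,d)$ with the following property. For every $M$ and $\zeta\in(0,1)$, there is $M'\ge M$, independent of $p$, such that for all $\nu\in\mathcal P_L$ and $g\in\mathcal C_M$,
$$\|\nu-g\|_2^2\le\inf_{g'\in\mathcal C_{M'}}\|\nu-g'\|_2^2+\zeta\quad\Longrightarrow\quad\kappa(\nu\|\mu_g)\le\Psi(s)+C_1\sqrt\zeta.$$

*Proof.* Otherwise, take a counterexample $(p_r,\nu,g)$ for each $M'=r\ge M$. The outer functions of $g$ converge locally uniformly by the Arzelà–Ascoli theorem, so $g$ is $d$-approximable by Lemma B.3. By (2), $\nu$ is within $L/(\pi\sqrt J)$ in $L^2$ of its projection onto the levels at most $J$, and this projection is $J$-approximable.

Fix $\eta\in(0,1)$. Since $\nu$ is bounded in $L^4$, truncation and merging give a frame $W=(U,V)$ and bounded continuous functions $h_1$ and $h_2$, with $0\le h_2\le M$, such that
$$\lim\|\nu-h_1(W)\|_2\le\eta,\qquad\lim\|g-h_2(U)\|_2\le\eta.$$
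Let $f$ be given by Lemma B.2, and put $a(u)=\mathbb Ef(u,Z)$. By (4) and duality, $\|f-h_1\|_{L^2(P)}\le\eta$. Below, the constants in $O(\eta)$ depend only on $L,d,M$.

For bounded continuous $\chi$, equation (4) gives
$$\lim\|\nu-\chi(U)\|_2^2=\lim\|\nu\|_2^2-\|a\|_{L^2(P)}^2+\|a-\chi\|_{L^2(P)}^2.$$
We can approximate $a$ arbitrarily well in $L^2(P)$ by bounded nonnegative Lipschitz functions of the flat entries of $U$ and of $\cos\pi x_i$, for the coordinates $x_i$ in $U$. Since $d\ge1$, each such function lies in $\mathcal C_r$ along the ultrafilter. The near-optimality of $g$ therefore implies
$$\|a-h_2\|_{L^2(P)}^2\le\zeta+O(\eta).\tag{6}$$

On the other hand, the $L^4$ bound on $\nu$ and then Lemma A.1(c), applied to each $f(u,\cdot)$, give
$$\lim\int\frac{\nu^2}{\alpha+\beta g}\le\int\frac{f^2}{\alpha+\beta h_2}\,dP+O(\eta)\le\int\frac{(\alpha+\beta a)^2}{\alpha+\beta h_2}\,dP+O(\eta).$$
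Also $\lim\int g\le\int h_2\,dP+\eta$. Apply Lemma A.2 with (6), and let $\eta\to0$. We obtain
$$\lim\kappa(\nu\|\mu_g)\le\big(\alpha+\beta+\beta\sqrt\zeta+\beta^2\zeta/\alpha\big)^2.$$
Since $(\alpha+\beta)^2=\Psi(s)$, this is a contradiction if $C_1$ is large enough in terms of $\alpha$ and $\beta$. ∎

It remains to find such a $g$ privately. We use a penalized form of the energy increment argument from regularity lemmas. Fix $\zeta<1/2$ and let $I=\lceil(1+L^2/\pi^2)/\zeta\rceil+3$. Put $M_1=1$, and let $M_{i+1}$ be the number $M'$ that Lemma B.4 assigns to $(M_i,2\zeta)$. For $i\le I$ and $g\in\mathcal C_{M_i}$, define
$$R(g,i)=\|\nu-g\|_2^2+\zeta i,\qquad\hat R(g,i)=\|g\|_2^2-\frac2n\sum_{l=1}^ng(x_l)+\zeta i.$$
Then $\mathbb E\hat R=R-\|\nu\|_2^2$, and $\hat R$ has sensitivity at most $2M_I/n$.

At any fixed accuracy, $\mathcal C_{M_i}$ has an $L^2$-net of size $e^{O(p^d)}$. Indeed, the inner functions range over a ball of dimension at most $\binom{p+d}d$. By Chebyshev's inequality, the outer function need only be approximated on a fixed compact set.

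Run the exponential mechanism [18] with score $\hat R$ on the union $\mathcal N$ of these nets. It is $\epsilon$-DP. With probability at least $1-e^{-u}$, the selected score is within $4M_I(\log|\mathcal N|+u)/(n\epsilon)$ of the minimum. Since $n\ge n\epsilon\gg p^d$, Hoeffding's inequality and a union bound show that, for fine enough nets, the output satisfies
$$R(\hat g,\hat\imath)\le\inf R+\zeta$$
with probability $1-o(1)$, uniformly in $\nu$.

On this event, comparison with the pair $(0,1)$ gives $\zeta\hat\imath\le\|\nu\|_2^2+2\zeta$, so $\hat\imath<I$. Comparison with the class of index $\hat\imath+1$ then verifies the hypothesis of Lemma B.4 with $2\zeta$. Outside the event, $\kappa(\nu\|\mu_{\hat g})\le\|\nu\|_2^2(\alpha+\beta M_I)/\alpha$, which is bounded. Hence
$$\limsup K^*\le\Psi(s)+C_1\sqrt{2\zeta}.$$
Let $\zeta\to0$. For the non-private statement, use the same estimator with $\epsilon=1$.

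### B.4. Lower bound

Here $s>0$ is arbitrary, and constants may depend on all fixed parameters. Let $j=d+1$ and $D=\binom pj$. For $\theta\sim N(0,I_D)$, define
$$Q_\theta(u)=D^{-1/2}\sum_{|J|=j}\theta_J\prod_{i\in J}u_i,\qquad G_\theta(x)=Q_\theta(u(x)),\qquad u_i(x)=\sqrt2\cos\pi x_i.$$
We write $\phi_J=\prod_{i\in J}u_i(x)$.

*1) The gradient near a typical point.* Let $x$ be uniform. The averages $D^{-1}\sum_J\phi_J(x)^2$ and $D^{-1}\sum_J|\nabla\phi_J(x)|^2$ are U-statistics with bounded kernels. They converge in probability to their means, $1$ and $\pi^2j$.

Given $x$, the covariance matrix of the Gaussian vector $\nabla G_\theta(x)$ has diagonal entries $O(1/p)$ and off-diagonal entries $O(1/p^2)$. Its Hilbert–Schmidt norm tends to zero, so $|\nabla G_\theta(x)|^2\to\pi^2j$ in probability. Each entry of $\nabla Q_\theta(u(x))$ is Gaussian with variance $O(1/p)$, so $\|\nabla Q_\theta(u(x))\|_\infty\to0$ in probability.

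At fixed unit vectors, the symmetric multilinear form associated with $Q_\theta$ is Gaussian with variance at most $1/D$. A union bound over $1/(2j)$-nets of the sphere shows that its norm is $O(\sqrt{p/D})$ with probability $1-o(1)$. On that event, $\|\nabla^2Q_\theta(u)\|_{op}=O(p^{-1/2})$ for all $|u|\le\sqrt{2p}$. The chain rule gives
$$|\nabla G_\theta(y)-\nabla G_\theta(x)|\le C|y-x|\big(p^{-1/2}+\|\nabla Q_\theta(u(x))\|_\infty\big).$$
Thus, for every fixed radius $R$,
$$\sup_{|y-x|\le R}|\nabla G_\theta(y)|\to\pi\sqrt j\quad\text{in probability over }(\theta,x).\tag{7}$$

*2) The densities.* Take $t<t(s)$, and put $h(z)=\min\{(z-t)_+,T\}$ and $e_i=\mathbb Eh(Z)^i$. Choose $T$ large enough that $e_1>1/s$. Since $L/s=\pi\sqrt j$, we can choose $\ell\in(\pi\sqrt j,Le_1)$. Let $g_\theta=h\circ G_\theta$, and let $H_\theta$ be the function of Lemma A.3. By (7), $\|g_\theta-H_\theta\|_1\to0$ in probability.

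Fix a small $\xi>0$. For any $w:\Omega\to[0,1/\xi]$ and $i\in\{1,2\}$, the map $\theta\mapsto\int g_\theta^iw$ is $O(D^{-1/2})$-Lipschitz, by orthonormality of the $\phi_J$. Its mean is $e_i\int w+o(1)$ uniformly in $w$, because the variance of $G_\theta(x)$ tends to $1$ in measure. For large $p$, Gaussian concentration gives
$$\mathbb P_\theta\Big(\Big|\int g_\theta^iw-e_i\int w\Big|>\xi\Big)\le2e^{-cD}.\tag{8}$$

Let $\Lambda$ be the law of $\theta$ conditioned on $\|g_\theta-H_\theta\|_1\le\xi$ and $|\int g_\theta^i-e_i|\le\xi$ for $i=1,2$. This event has probability $1-o(1)$. On it, $\int H_\theta\ge e_1-2\xi\ge\ell/L$. Hence $\nu_\theta=H_\theta/\int H_\theta$ belongs to $\mathcal P_L$ and is bounded by $TL/\ell$.

*3) The estimator cannot adapt to $\theta$.* Write $\mu$ also for the density of the absolutely continuous part of the reference. Let $O_\mu=\{\mu\le1/\xi\}$, whose complement has measure at most $\xi$. Consider the event
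$$\mathcal E=\Big\{\int_{O_\mu}g_\theta^2\,\mu>e_2+\xi\Big\}.$$
For every fixed $\mu$, (8) gives $\Lambda(\mathcal E)\le4e^{-cD}$.

Now draw $\theta\sim\Lambda$ and $X$ from $\nu_\theta$. By group privacy, the law of a private $\mu$ given $\theta$ is at most $e^{n\epsilon}$ times its law on a fixed dataset. Thus $\mathbb P(\mathcal E)\le4e^{n\epsilon-cD}\to0$. For a non-private estimator, comparison with uniform data gives $\mathbb P(\mathcal E)\le4(TL/\ell)^ne^{-cD}\to0$ when $n\ll p^j$.

Outside $\mathcal E$, Cauchy–Schwarz and $H_\theta\le g_\theta$ give
$$\kappa(\nu_\theta\|\mu)\ge\frac{\big(\int_{O_\mu}H_\theta^2\big)^2}{\big(\int H_\theta\big)^2\int_{O_\mu}H_\theta^2\mu}\ge\frac{\big(e_2-(1+T)^2\xi\big)^2}{(e_1+\xi)^2(e_2+\xi)}.$$
Letting $\xi\to0$ shows that $\liminf K^*\ge e_2/e_1^2$. Letting $T\to\infty$ and then $t\uparrow t(s)$ gives $\liminf K^*\ge\Psi(s)$. ∎

## Appendix C. Proof of Theorem IV.1

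*1) A stationary field.* Let $\omega$ range over the $D$ vectors in $\{-1,0,1\}^p$ with $j$ nonzero entries. For $\theta\sim N(0,I_D)$, put
$$G_\theta(x)=D^{-1/2}\sum_\omega\theta_\omega\big(\cos(2\pi\omega\cdot x)+\sin(2\pi\omega\cdot x)\big).$$
The functions in parentheses are orthonormal on $\Omega$. The field has covariance $\mathbb E_\omega\cos(2\pi\omega\cdot(x-y))$, where $\omega$ is uniform. In particular, it has variance $1$ at every point.

We have $\mathbb E_\omega(\omega\cdot v)^2=(j/p)|v|^2$ and $\mathbb E_\omega(\omega\cdot v)^4\le3(j/p)|v|^4$. Fix $x$, and consider the process $\Gamma_{y,v}=v\cdot\nabla G_\theta(y)$ on $|y-x|\le1$, $|v|\le1$. The second moment identity gives $\mathbb E\Gamma_{y,v}^2=4\pi^2(j/p)|v|^2$. By Cauchy–Schwarz and the fourth moment bound,
$$\mathbb E(\Gamma_{y,v}-\Gamma_{y',v})^2\le16\pi^4\,\mathbb E_\omega\big[(\omega\cdot v)^2(\omega\cdot(y-y'))^2\big]\le C(j/p)|y-y'|^2.$$
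Sudakov–Fernique comparison with a linear process on $\mathbb R^{2p}$ yields $\mathbb E\sup\Gamma\le C\sqrt j$. By Gaussian concentration, there is an absolute $C_0\ge1$ such that
$$\mathbb P\Big(\sup_{|y-x|\le1}|\nabla G_\theta(y)|>C_0\sqrt j\Big)\le3^{-p}\le1/D.\tag{9}$$

*2) The densities.* In this appendix, let $s=L/(C_0\sqrt j)$. If $s$ is at most a large absolute constant, part 1 holds with $\nu=1$ and $A=\Omega$. Otherwise, choose $t\ge1$ so that $h(z)=s\min\{(z-t)_+,1\}$ satisfies $\mathbb Eh(Z)=1$. Then $1/s=\int_t^{t+1}q_0$ lies between $cq_0(t)/t$ and $e^{-t^2/2}$. By (1),
$$t\le\sqrt{2\log s}\le s,\qquad q_0(t)\le C/\Psi(L/\sqrt j).\tag{10}$$

Let $g_\theta=h\circ G_\theta$, and let $H_\theta$ be given by Lemma A.3 with $T=s$ and $\ell=L$. Define
$$A_\theta=\{G_\theta>t\},\qquad\nu_\theta=\frac{1+H_\theta}{1+\int H_\theta}\in\mathcal P_L,\qquad\tilde\nu_\theta=\frac{1+g_\theta}{1+\int g_\theta}.$$
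By (9) and orthonormality,
$$\mathbb E\,TV(\nu_\theta,\tilde\nu_\theta)\le\mathbb E\|g_\theta-H_\theta\|_1\le\frac sD,\qquad TV(\tilde\nu_\theta,\tilde\nu_{\theta'})\le\|g_\theta-g_{\theta'}\|_1\le\frac{s|\theta-\theta'|}{\sqrt D}.\tag{11}$$
The variable $\int g_\theta$ has mean $1$, and it has variance at most $s^2/D$ by the Gaussian Poincaré inequality. Thus $\int H_\theta\in[0.8,1.1]$ with probability at least $0.99$. Since $H_\theta$ vanishes outside $A_\theta$, this event implies $\nu_\theta\ge1/3$ and $\nu_\theta(A_\theta)\ge1/3$.

*3) A private point rarely lies in $A_\theta$.* First draw the data from $\tilde\nu_\theta$, and then draw $z$ from $\mu$. Let $P_\theta$ be the law of $z$. By Lemma A.4 and (11),
$$P_\theta\le e^{b|\theta-\theta'|}P_{\theta'},\qquad b=2n\epsilon s/\sqrt D.$$
The hypothesis and (10) give $bt\le1$. We may choose densities $dP_\theta/dP_0$ whose logarithms are $b$-Lipschitz in $\theta$ for almost every $z$: define them for rational $\theta$ and extend by continuity.

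Given $z$, the value $G_\theta(z)$ is the component of $\theta$ along a unit vector. Condition also on the orthogonal component of $\theta$. By Bayes' formula, $G_\theta(z)$ then has a density proportional to the standard Gaussian density times the exponential of a $b$-Lipschitz function. Therefore
$$\mathbb E\,\mu(A_\theta)=\mathbb P(G_\theta(z)>t)\le\frac{\mathbb E[e^{bZ}1\{Z>t\}]}{\mathbb Ee^{-b|Z|}}\le Cq_0(t-b)\le Cq_0(t).$$
By Markov's inequality and (10), $\mu(A_\theta)\le C/\Psi(L/\sqrt j)$ with probability at least $0.99$.

Drawing the data from $\nu_\theta$ instead changes the joint law of $(\theta,\mu)$ by at most $2n\epsilon s/D\le0.01$ in total variation, by Lemma A.4 and (11). Averaging over $\theta$ now gives the pair $(\nu,A)$ of part 1. The bound on $K^*$ follows from $\kappa(\nu\|\mu)\ge\nu(A)^2/\mu(A)$.

*4) The test functions.* Apply part 1 to the empirical measure of $\Omega^*$. With probability at least $0.9$, at most $c'\delta^{-2}\log N$ points of $\Omega^*$ lie in $A$, where $c'$ can be made as small as we wish.

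Partition $A$ into finitely many cells of $\nu$-mass at most $1/(100n^2)$. Let $f_1,\dots,f_{N-1}$ vanish outside $A$ and take independent uniform signs on the cells, independently of $(X,\Omega^*)$. Set $\mathcal F=\{1_A,f_1,\dots,f_{N-1}\}$.

With probability at least $0.99$, no cell contains two records. By Hoeffding's inequality, with probability at least $0.97$, every $f_l$ has average at most $\delta$ over $X$, and a fraction at least $1/3-\delta$ of $X$ lies in $A$. A $\delta$-accurate dataset $Y$ must then have two properties:

- at least a quarter of its points lie in $A$;
- every $f_l$ has average at most $2\delta$ over $Y$.

Suppose $\Omega^*$ meets $r\le c'\delta^{-2}\log N$ cells. If $r=0$, the first property fails. Otherwise, select those $f_l$ whose average over these $r$ cells is at least $24\delta$. The standard lower bound on binomial tails says that an average of $r$ independent signs is at least $u\in[0,1/2]$ with probability at least $ce^{-Cu^2r}$. Each $f_l$ is therefore selected with probability at least $cN^{-1/2}$. With probability at least $0.99$, at least $c\sqrt N$ functions are selected.

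Given which functions are selected, they are independent, and by symmetry each has mean at least $24\delta$ on each of the $r$ cells. Their average $\bar f$ is thus at least $12\delta$ on all these cells, except with probability at most $re^{-c\delta^2\sqrt N}$. This is below $0.01$, because $N\ge\delta^{-8}$ and $\delta$ is small.

Any $Y$ supported on $\Omega^*$ with the first property gives $\bar f$ an average of at least $3\delta$, which contradicts the second. All the events used hold together with probability at least $0.85$. Averaging over the signs fixes a family $\mathcal F$ as required. ∎

## Appendix D. Proofs of Theorem IV.2 and Corollary IV.2.1

*Proof of Theorem IV.2.* Algorithm 2 releases at most $B$ averages of functions bounded by $2^{d/2}$. Privacy follows from the Laplace mechanism.

Let $Tg(x)=\mathbb E\,g(\mathrm{fold}(x+\sqrt{2\eta}Z))$. Then $T\phi_\omega=e^{-\pi^2\eta|\omega|^2}\phi_\omega$. Hence $T$ is a self-adjoint Markov operator, and $\mu$ has density $T\rho/\int\rho$. By Jensen's inequality, $1/T\rho\le T(1/\rho)$, so
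$$\kappa(\nu\|\mu)\le\int\rho\cdot\int\frac{T(\nu^2)}\rho.$$

Put $a=T\nu$ and $s=\max\{s_0,L\sqrt{2\eta}\}$. Folding is $1$-Lipschitz, so Lemma A.1(c) applies at each $x$ and gives $T(\nu^2)\le\Psi(s)(1+a)^2$. By Lemma A.2 with $\alpha=\beta=1$,
$$\kappa(\nu\|\mu)\le\Psi(s)(2+\Delta+\Delta^2)^2,\qquad\Delta=\|\hat a-a\|_2.$$
By (1) and the choice of $\eta$, we have $\Psi(s)\le C(1+L/\sqrt d)$.

It remains to show that $\mathbb E\Delta^4\le C$. By (2), the part of $a$ above level $d$ has norm at most $e^{-\pi^2\eta d}L/(\pi\sqrt d)\le1$. Each $b_\omega$ has mean $\langle\nu,\phi_\omega\rangle$ and fourth central moment at most
$$C\,4^d\Big(\frac1{n^2}+\frac{B^4}{(n\epsilon)^4}\Big)\le\frac C{B^2}.$$
The sum of the at most $B$ squared coefficient errors therefore has bounded second moment. ∎

*Proof of Corollary IV.2.1.* Write $\lambda=\log(n\epsilon)$ and $l=\log(ep/\lambda)$, so that $d_*=\lambda/l$. The hypotheses make both $l$ and $d_*$ larger than any prescribed constant.

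For the lower bound, take $j=\lceil16d_*\rceil\le\lambda\le p$. Then $\log D\ge j\log(2p/j)\ge jl/2\ge8\lambda$. Thus $\sqrt D\ge(n\epsilon)^4$, and Theorem IV.1 applies.

For the upper bound, take $d=\lfloor c'd_*\rfloor\ge1$ with a small absolute constant $c'$. Then
$$\log(2^dB^{3/2})\le Cd\log(ep/d)\le Cc'\big(2+\log(1/c')\big)\lambda\le\lambda,$$
and Theorem IV.2 applies. ∎
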